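# Tight Trade-offs Between Bias Control and Derivative Queries under Sample Reuse in Stochastic Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic composition optimization, the gradient bias is usually controlled by sampling values of the inner function. Liu and Davanloo Tajbakhsh call the number of these values the $\eta$-complexity and bound it by $O(\epsilon^{-4})$ for finding an $\epsilon$-stationary point. We determine how far it can be lowered, and at what price, for smooth nonconvex problems with fixed regularity constants and unrestricted dimension. Suppose that the first $s\ge1$ derivatives of the sampled inner map are mean-square Lipschitz, and that each sample may be differentiated at $K\ge2$ points. Then $\Omega(\epsilon^{-2})$ inner values are necessary. Given $H\ge C\epsilon^{-2}$ of them, the optimal number of derivative queries is, up to factors depending only on $s$,
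$$\epsilon^{-3}\max\big\{1,\ D^{1/(2s+1)},\ DK^{-s/(s+1)}\big\},\qquad D=\epsilon^{-3}/H .$$
For $s=1$, the optimal $\eta$-complexity therefore costs $\Theta(\epsilon^{-4})$ derivative queries with two evaluations per sample, and $\Theta(\epsilon^{-10/3})$ with unrestricted reuse. The lower bounds cover all adaptive randomized algorithms.

## 1 Introduction

A biased gradient oracle that can be made more accurate consumes two resources: the samples that reduce its variance and the effort that reduces its bias. Liu and Davanloo Tajbakhsh [1] proposed to count them separately. Their first application is the problem
$$\min_{x\in\mathbb R^d}F(x)\triangleq f(g(x)),\qquad f(u)=\mathbb E[f_\varphi(u)],\quad g(x)=\mathbb E[g_\xi(x)]\in\mathbb R^p. \tag{1}$$
Here the bias-control parameter $\eta_k$ is the number of values $g_\xi(x_k)$ drawn at iteration $k$, and the $\eta$-complexity is $\sum_k\eta_k$. The other resource is the supply of sampled Jacobians and outer gradients.

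The best $\eta$-complexity for (1) in [1] is $O(\epsilon^{-4})$, and that paper points out that methods tailored to (1) can do better. We ask which pairs of budgets any method can attain. The answer depends on the smoothness of the samples and on how often a sample may be reused. In contrast, for single-level problems with mean-square smooth samples, more than two evaluations per sample do not improve the optimal rate [13].

### 1.1 Motivating examples

**Example 1 (Some values are indispensable).** Let $g_\xi(x)=x+\xi$, where $\xi$ has an unknown mean. Jacobians say nothing about this mean, and estimating it to accuracy $\epsilon$ takes about $\epsilon^{-2}$ values.

**Example 2 (Reuse cancels noise).** Once $g(0)$ is known, $g(D)$ can be estimated by integrating sampled derivatives over $[0,D]$. Let $g_\xi(t)=g(t)+\sin(t+\xi)$ with a uniform phase $\xi$. If $n$ equally weighted nodes use independent samples, the noise contributes a variance of order $D^2/n$. Along a single sample, however, the noise integrates to at most $2$ for every $D$. Such cancellation occurs in mean square whenever the values have bounded variance. Exploiting it requires many evaluations of one sample, and smoother samples require fewer.

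### 1.2 Related works

#### 1.2.1 Algorithms that track the inner function

Moving-average tracking of $g$ was analyzed in [2], and [3] obtained $O(\epsilon^{-4})$ queries of each type. With smooth samples, nested variance reduction gives $O(\epsilon^{-3})$ queries of each type [4, 5]. This is the smallest number of inner values that we know of in the literature for this problem class. The methods of [6, 7] correct the tracker with a sampled Jacobian, but still draw a value at every step.

Our algorithm combines known devices. Arjevani et al. [8] track gradients by integrating sampled Hessians along the path, and for bounded $K$ our tracker adapts their idea. Stratified quadrature with an interpolating control variate goes back to Bakhvalov [10]. Binary-tree estimators appear in [11, 12]. The gradient estimator and the normalized step follow [9, 4].

#### 1.2.2 Lower bounds

Arjevani et al. [13] prove the bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ for unbiased oracles. Bounds for abstract biased oracles are given in [14, 15], and bounds for convex nested problems in [16]. Chen et al. [12] determine the total number of gradient and Hessian evaluations needed for second-order stationarity under sample reuse. They leave the trade-off between their two budgets open. We are not aware of a published lower bound that trades inner values against Jacobians in (1).

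Our hard instance uses a smooth progress indicator in the manner of [13], although it is not a zero-chain. Its analysis uses a truncated second moment of a likelihood ratio, as in [17].

### 1.3 Contributions

**Table 1.** Budgets for (1). In the rows containing $H$, the range is $C\epsilon^{-2}\le H\le\epsilon^{-3}$. Earlier results hold under their own assumptions.

| Method or setting | Inner values | Derivative queries |
|---|---|---|
| Mini-batch B-SGD, AB-SG [1] | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| Mini-batch AB-VSG [1] | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| Nested variance reduction [4, 5] | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| This paper, $s=0$ or $K=1$ | $C\epsilon^{-2}$ | $\Theta(\epsilon^{-4})$ |
| This paper, $s\ge1$, $K=2$ | $H$ | $\Theta(\epsilon^{-6}H^{-1})$ |
| This paper, $s=1$, $K=\infty$ | $H$ | $\Theta(\epsilon^{-4}H^{-1/3})$ |
| This paper, $s\ge1$, $K=\infty$ | $C\epsilon^{-2}$ | $\Theta(\epsilon^{-3-1/(2s+1)})$ |

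**(i)** We prove a joint lower bound on values and Jacobians for every smoothness order $s\ge0$ and every reuse limit $K\ge1$ (Theorem 2). It holds with a known, deterministic outer function and inner dimension $O(\log(1/\epsilon))$.

**(ii)** For $s\ge1$ and $K\ge2$, we give a matching algorithm (Theorem 1). This determines the whole trade-off with no logarithmic gap (Theorem 3).

**(iii)** Without smooth samples or reuse, the $\eta$-complexity of mini-batch B-SGD can still be lowered from $O(\epsilon^{-4})$ to the optimal $O(\epsilon^{-2})$, at the same $O(\epsilon^{-4})$ sample complexity.

## 2 Preliminaries and notations

***Notation.*** Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. We write $g'$ for the Jacobian and $g^{(j)}$ for the $j$-th derivative. The constants $c,C>0$, and those in $O$, $\Omega$ and $\Theta$, depend only on $s$.

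For an integer $s\ge0$ and $K\in\{1,2,\dots,\infty\}$, let
$$\gamma\triangleq\frac{2s+2}{2s+1},\qquad W(D)\triangleq\max\big\{1,\ D^{1/(2s+1)},\ DK^{-s/(s+1)}\big\},$$
with $\infty^0=1$. The function $W$ is nondecreasing, and $W(aD)\le aW(D)$ for $a\ge1$.

### 2.1 Assumptions

**Assumption 1.** The maps $f_\varphi$ and $g_\xi$ are continuously differentiable, with $\mathbb E\nabla f_\varphi=\nabla f$ and $\mathbb Eg'_\xi=g'$. Moreover, $F(0)-\inf F\le1$, the Jacobian $g'$ is $1$-Lipschitz, and for all $x,u,\tilde u$,
$$\mathbb E\|\nabla f_\varphi(u)\|^2\le1,\qquad \mathbb E\|\nabla f_\varphi(u)-\nabla f_\varphi(\tilde u)\|^2\le\|u-\tilde u\|^2,$$
$$\mathbb E\|g_\xi(x)-g(x)\|^2\le1,\qquad \mathbb E\|g'_\xi(x)\|^2\le1 .$$

**Assumption 2 (Samples of order $s$).** Each $g_\xi$ is $s$ times continuously differentiable, and $\mathbb E\|g^{(j)}_\xi(x)-g^{(j)}_\xi(\tilde x)\|^2\le\|x-\tilde x\|^2$ for $1\le j\le s$ and all $x,\tilde x$.

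Let $\mathcal P_s$ be the class of instances, in all dimensions, that satisfy both assumptions. The four moment bounds in Assumption 1 are those used for this example in [1]. Assumption 1 implies that $\nabla F$ is $2$-Lipschitz. Assumption 2 is empty for $s=0$, and for $s=1$ it is the usual mean-square smoothness.

**Remark 1.** Unit constants are a normalization. Suppose the bounds hold with $C_0\ge1$ in place of $1$, in the root-mean-square sense. Then $g_\xi/C_0$ and $f_\varphi(C_0\,\cdot)/C_0^3$ form an instance of $\mathcal P_s$ with objective $F/C_0^3$.

### 2.2 Oracle model

Independent samples $\xi_1,\xi_2,\dots$ and $\varphi_1,\varphi_2,\dots$ are hidden from the algorithm. At each step it chooses an index $n$ and a point, using its past observations and its own randomness. A *value query* returns $g_{\xi_n}(x)$. A *derivative query* returns either $g'_{\xi_n}(x)$ or $\nabla f_{\varphi_n}(u)$. Old samples may be revisited at any time.

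An *$(H,N,K)$-algorithm* always makes at most $H$ value queries and at most $N$ derivative queries, with at most $K$ derivative queries on any one sample. Thus $H$ is the $\eta$-complexity. For bounded $K$, the budget $N$ has the order of the sample complexity $\sum_kB_k$ of [1].

We write $N^*(\epsilon,H,K,s)$ for the least $N$ such that some $(H,N,K)$-algorithm returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance of $\mathcal P_s$.

## 3 Controlling the bias with Jacobians

We first estimate increments of $g$ without value queries. For $\ell>1$, put $b(\ell)=\max\{1,\lceil \ell K^{-1/\gamma}\rceil\}$. Let $\sigma^2(\ell)=\ell^2$ for $\ell\le1$ and $\sigma^2(\ell)=b(\ell)$ for $\ell>1$.

**Lemma 1.** *On $\mathcal P_s$, if $\|\tilde x-x\|\le\ell$, there is an unbiased estimator $Q_\ell(x,\tilde x)$ of $g(\tilde x)-g(x)$ with variance at most $C\sigma^2(\ell)$. It uses only Jacobians of fresh samples, at most $K$ per sample. For $\ell\le1$ it makes one query. For $\ell>1$ it uses $b(\ell)$ samples and at most $Cb(\ell)\min\{K,\ell^\gamma\}$ queries.*

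Keeping a sample while the iterates move would make later points depend on that sample, and unbiasedness would be lost. Algorithm 1 therefore integrates along chords whose endpoints are already fixed. Write $\Gamma_{\xi,\varphi}(x,u)=g'_\xi(x)^\top\nabla f_\varphi(u)$.

> **Algorithm 1** (Jacobian-tracked stochastic gradient)
>
> **Require:** $\alpha\in(0,1]$, $D\in[1,1/\alpha]$, $x_0=0$.
>
> Set $R=2\lceil\alpha^{-2}\rceil$ and $J=\lceil\log_2(D/\alpha)\rceil$. For $0\le j<J$, set
> $$\ell_j=2^j\alpha,\quad \omega_j=(\ell_j/D)^{(\gamma-1)/2}+\min\{\ell_j,1/\ell_j\}^{1/2},\quad B_j=\Big\lceil\frac{\sigma^2(\ell_j)}{\alpha^2\omega_j}\Big\rceil .$$
>
> **For** $k=0,\dots,R-1$, with fresh samples in every step:
>
> 1. If $2^J$ divides $k$, let $u_k$ be the average of $\lceil\alpha^{-2}\rceil$ values $g_\xi(x_k)$. Otherwise let $2^j$ be the largest power of two dividing $k$. Then let $u_k$ be $u_{k-2^j}$ plus the average of $B_j$ independent copies of $Q_{\ell_j}(x_{k-2^j},x_k)$.
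> 2. If $\lceil1/\alpha\rceil$ divides $k$, let $v_k$ be the average of $\lceil\alpha^{-2}\rceil$ copies of $\Gamma_{\xi,\varphi}(x_k,u_k)$. Otherwise let $v_k$ be $v_{k-1}$ plus the average of $\lceil1/\alpha\rceil$ copies of $\Gamma_{\xi,\varphi}(x_k,u_k)-\Gamma_{\xi,\varphi}(x_{k-1},u_{k-1})$.
> 3. Set $x_{k+1}=x_k-\alpha v_k/\|v_k\|$, with $0/0=0$.
>
> **Output** a uniformly random one of the $R/2$ iterates with the smallest $\|v_k\|$.

**Theorem 1.** *Let $s\ge1$ and $K\ge2$. On $\mathcal P_s$, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le C\alpha^2$. It makes $O(\alpha^{-3}/D)$ value queries and $O(\alpha^{-3}W(D))$ derivative queries, at most $K$ per sample. It uses $O\big(\alpha^{-3}(1+DK^{-2/\gamma})\big)$ distinct samples.*

*On $\mathcal P_0$, run the algorithm with $s=0$, $K=1$ and $D=1/\alpha$, always taking the first branch of step 2. It then reaches the same accuracy with $O(\alpha^{-2})$ value queries and $O(\alpha^{-4})$ derivative queries, using each sample once.*

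## 4 Lower bound

**Theorem 2.** *For every $s\ge0$ there is $c>0$ with the following property. Let $1\le K\le\infty$, $0<\epsilon\le c$ and $1\le D\le1/\epsilon$. Consider any algorithm that makes at most $c\epsilon^{-3}/D$ value queries and at most $c\epsilon^{-3}W(D)$ Jacobian queries, with at most $K$ Jacobian queries per sample. On some instance of $\mathcal P_s$,*
$$\Pr\big(\|\nabla F(\hat x)\|\ge2\epsilon\big)\ge3/4 .$$
*The outer function of this instance is deterministic and known to the algorithm. The dimensions are $p=O(\log(1/\epsilon))$ and $d=O\big(\log(1/\epsilon)/(\epsilon D)\big)$.*

The instance hides about $1/(\epsilon D)$ directions along a line, one in each stretch of length about $D$. Every approximately stationary point must be correlated with all of them. The noise is chosen so that about $DW(D)$ Jacobians are needed to learn as much about a direction as one value reveals.

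### 4.1 The hard instance

Fix a nondecreasing $C^\infty$ function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given $\kappa\in(0,1]$ and $D\in[1,1/\kappa]$, set
$$M=2\min\{K,\lceil D^\gamma\rceil\},\quad \delta=M^{-\frac1{2s+2}},\quad L=\Big\lceil\frac{D}{M\delta}\Big\rceil,\quad \bar D=3LM\delta,\quad T=\Big\lceil\frac1{\kappa D}\Big\rceil .$$
We have $M\le\min\{2K,4D^\gamma\}$, $M\delta=M^{1/\gamma}\le4D$ and $ML^2\ge D^2M^{-s/(s+1)}$. Hence
$$3D\le\bar D\le15D,\qquad \kappa\bar DT\le30,\qquad ML^2\ge\tfrac14DW(D),\qquad K>M/2\ \Rightarrow\ L=1. \tag{2}$$
The hidden parameters are unit vectors $w_1,\dots,w_T\in\mathbb R^m$.

**The noisy curve.** Divide $[0,T\bar D)$ into $T$ *links* of length $\bar D$. Divide each link into equal *blocks* $j=0,\dots,3L-1$, and each block into *cells* $l=1,\dots,M$ of length $\delta$. All these intervals are half-open.

Let $a_j=\min\{j/L,\,1,\,3-j/L\}$ for $0\le j\le 3L$. For each link $i$, a sample $\xi$ contains Gaussian vectors
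$$E_j\sim\mathcal N(\kappa a_jw_i,\ I_m/m)\quad(0<j<3L),\qquad Z_{j,l}\sim\mathcal N(0,\ I_m/m).$$
They are independent within and across links, and $E_0=E_{3L}=0$. With $\bar Z_j=M^{-1}\sum_lZ_{j,l}$, cell $(j,l)$ of link $i$ receives the increment
$$\Delta_{i,j,l}=\frac{E_{j+1}-E_j}{M}+\frac{Z_{j,l}-\bar Z_j}{\sqrt M}.$$
Let $t_{i,j,l}$ be the left endpoint of this cell, and define
$$h_\xi(t)=\sum_{i,j,l}\Delta_{i,j,l}\ \varsigma\big((t-t_{i,j,l})/\delta\big).$$

The increments of block $j$ sum to $E_{j+1}-E_j$, and those of a link sum to zero. So for $t$ in block $j$ there are $\lambda_l\in[0,1]$, depending only on $t$ and with average $\bar\lambda$, such that
$$h_\xi(t)=(1-\bar\lambda)E_j+\bar\lambda E_{j+1}+M^{-1/2}\sum_l(\lambda_l-\bar\lambda)Z_{j,l}. \tag{3}$$
The mean curve is $h(t)=\kappa\sum_i\beta_i(t)w_i$. The smooth function $\beta_i$ does not depend on the hidden vectors and takes values in $[0,1]$. It vanishes outside link $i$ and equals $1$ on the middle third of that link.

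**The objective.** Let $x=(t,y_1,\dots,y_T)$ with $y_i\in\mathbb R^m$, and put
$$r(y)=\sqrt{1+\|y\|^2},\qquad \rho(y)=y/r(y),\qquad c_i=\langle w_i,\rho(y_i)\rangle .$$
Define
$$\psi(z)=128\int_0^z\varsigma(4z'-1)\,dz',\qquad U(\tau)=1+\int_0^\tau\big(2\varsigma(3z-1)-1\big)\,dz,$$
$$P_k=1-\varsigma\Big(\sum_{i\le k}\varsigma(3-4c_i)^2\Big),$$
$$V(\tau,y)=U(\tau)+\sum_{k=1}^TP_k\,\big[U(\tau-k)-U(\tau-k+1)-1\big].$$
We will use the following properties.

- The function $\psi$ is nondecreasing. It vanishes for $z\le1/4$ and has slope $128$ for $z\ge1/2$.
- The function $U$ is positive and $1$-Lipschitz, and $|U'|=1$ outside $(1/3,2/3)$. In particular, each bracket in $V$ lies in $[-2,0]$.
- Each $P_k$ is nondecreasing in every $c_i$. It equals $1$ if $c_1,\dots,c_k\ge3/4$, and $0$ if one of them is at most $1/2$.

Finally, let
$$G(x)=\kappa A\bar D\,V(t/\bar D,y)+\kappa\sum_i\big(r(y_i)-\psi(c_i)\big),\qquad q(x)=\sum_i\beta_i(t)\rho(y_i),$$
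where $A=1+256\|\varsigma'\|_\infty$. The instance is
$$g_\xi(x)=\big(G(x),\,q(x),\,h_\xi(t)\big),\qquad f(z,u,\tilde u)=z-128\langle\pi(u),\pi(\tilde u)\rangle,$$
with $\pi(u)=(1-\varsigma(\|u\|^2-1))u$. Since $\pi$ is the identity on the unit ball,
$$F(x)=G(x)-128\kappa\sum_i\beta_i(t)^2c_i. \tag{4}$$
The potential $V$ draws $t$ toward the first link whose direction has not been found. There, the last term of (4) pushes $y_i$ toward $w_i$.

### 4.2 Properties of the instance

**Lemma 2 (Regularity).** *The instance satisfies Assumptions 1 and 2 with a constant $C_0$ in place of $1$, where $C_0$ depends only on $s$.*

**Lemma 3 (Stationary points).** *If $\|\nabla F(x)\|<3\kappa/32$, then $c_i>3/4$ for every $i$.*

For one sample and one link $i$, let $X$ be the matrix whose rows are the random vectors $E_j$ and $Z_{j,l}$. Then $X$ equals $\mu w_i^\top$ plus a matrix of independent $\mathcal N(0,1/m)$ entries. The vector $\mu$ has entry $\kappa a_j$ in row $E_j$ and zero in the other rows. For $t$ in link $i$, both $h_\xi(t)$ and $h'_\xi(t)$ have the form $X^\top\nu$, where the *query vector* $\nu$ depends only on $t$ and the type of query.

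**Lemma 4 (Information in one sample).** *Consider $H_0$ value queries and $N_0\le K$ Jacobian queries on one sample in one link. Let $\Pi$ be the orthogonal projector onto the span of their query vectors. Then*
$$\|\Pi\mu\|^2\le\kappa^2\Big(4H_0+\frac{10N_0}{ML^2}\Big).$$

**Lemma 5 (Finding all directions).** *Draw $w_1,\dots,w_T$ independently and uniformly from the unit sphere. Suppose an algorithm makes at most $H\le\kappa^{-3}/(512D)$ value queries and at most $N\le\kappa^{-3}W(D)/5120$ Jacobian queries, with at most $K$ Jacobian queries per sample. Then*
$$\Pr\big(\|\nabla F(\hat x)\|<3\kappa/32\big)\le T\sqrt{H+N+1}\;e^{-m/128}.$$

**Remark 2.** Theorem 2 remains true if a Jacobian query also returns all higher derivatives of $g_\xi$ at the query point. All derivatives of $h_\xi$ in a cell are known multiples of one increment, and the proof uses only the local behavior of $G$.

## 5 The optimal trade-off

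Two further bounds close the ends of the trade-off. The first is a standard two-point argument. The second is the rate of [13], which we derive within $\mathcal P_s$ for completeness.

**Lemma 6.** *Let $\epsilon\le c$. Any algorithm with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all of $\mathcal P_s$ needs (a) more than $c\epsilon^{-2}$ value queries and (b) more than $c\epsilon^{-3}$ outer gradient queries. Each bound holds whatever the other budgets are.*

**Theorem 3.** *For every $s\ge0$ there are $c,C>0$ such that the following hold for $0<\epsilon\le c$.*

1. *If $H\le c\epsilon^{-2}$, then $N^*(\epsilon,H,K,s)=\infty$ for every $K$.*
2. *If $s\ge1$, $2\le K\le\infty$ and $H\ge C\epsilon^{-2}$, then*
$$c\,\epsilon^{-3}W(\epsilon^{-3}/H)\ \le\ N^*(\epsilon,H,K,s)\ \le\ C\epsilon^{-3}W(\epsilon^{-3}/H).$$
3. *If $s=0$ or $K=1$, and $H\ge C\epsilon^{-2}$, then $c\epsilon^{-6}/H\le N^*(\epsilon,H,K,s)\le C\epsilon^{-4}$.*

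**Corollary 1.** *Let $s=1$, $K\ge2$, $\epsilon\le c$ and $H=\lceil C\epsilon^{-2}\rceil$. Then*
$$N^*=\Theta\big(\epsilon^{-10/3}+\epsilon^{-4}K^{-1/2}\big).$$
*In particular, $O(\epsilon^{-10/3})$ derivative queries suffice if and only if $K=\Omega(\epsilon^{-4/3})$.*

**Remark 3.** With that much reuse, Algorithm 1 draws only $O(\epsilon^{-3})$ distinct samples. The $\eta$-complexity $O(\epsilon^{-2})$ is thus compatible with the best sample complexity in [1]. It is not compatible with $O(\epsilon^{-3})$ derivative *evaluations* for any fixed $s$.

## 6 Concluding remarks

For composition optimization, the $\eta$-complexity of [1] can be lowered to order $\epsilon^{-2}$ and no further. For $s\ge1$ and $K\ge2$, it can be lowered to $\epsilon^{-3}$ at no cost in the order of derivative queries. Each further reduction by a factor $D$ multiplies the derivative budget by $\Theta(W(D))$.

We have not tracked the dependence on the individual regularity constants. The inner dimension of the hard instance grows logarithmically, so the trade-off may differ when it is fixed. For $s=0$ or $K=1$, our bounds match only when $H$ has order $\epsilon^{-2}$.

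## Appendix A. Proofs of the upper bound

***Proof of Lemma 1.*** For $\ell\le1$, use $g'_\xi(x+\tau(\tilde x-x))(\tilde x-x)$ with $\tau$ uniform on $[0,1]$. It is unbiased and has second moment at most $\ell^2$.

For $\ell>1$, cut the segment into $b(\ell)$ equal pieces and give each its own sample. A piece has length at most $\lambda\triangleq\ell/b(\ell)\le\min\{\ell,K^{1/\gamma}\}$. It suffices to estimate the increment over one piece without bias, with variance $O(1)$ and within the query limit. If $K\le s$, then $\lambda\le s$ and the one-point estimator does this.

Suppose $K\ge s+1$. Cut the piece into
$$n=\min\big\{\lfloor K/(s+1)\rfloor,\ \lceil\ell^\gamma\rceil\big\}\ \ge\ \lambda^\gamma/(2s+2)$$
equal parts. On a part $[z,z+e]$, let $\phi(\tau)=g'_\xi(z+\tau e)e$. Let $\mathcal I\phi$ be its interpolating polynomial at $s$ fixed distinct nodes of $[0,1]$, with $\mathcal I\phi=0$ when $s=0$. Sum over the parts the quantities
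$$\int_0^1\mathcal I\phi+\phi(\tau)-\mathcal I\phi(\tau),$$
using an independent uniform $\tau$ in each part. This takes $(s+1)n\le\min\{K,C\ell^\gamma\}$ queries. Given $\xi$, its mean is the increment of $g_\xi$ over the piece. That increment has the required expectation, and its variance is at most $4$ by Assumption 1.

It remains to bound the conditional variance. For $s\ge1$, Assumption 2 gives
$$\mathbb E\|\phi^{(s-1)}(\tau)-\phi^{(s-1)}(0)\|^2\le\|e\|^{2s+2}.$$
By Taylor's formula and Minkowski's inequality, at every $\tau\in[0,1]$ the function $\phi$ differs from its Taylor polynomial of degree $s-1$ by at most $\|e\|^{s+1}$ in $L^2$. The operator $\mathcal I$ reproduces this polynomial and has bounded Lagrange coefficients. Therefore
$$\mathbb E\|\phi(\tau)-\mathcal I\phi(\tau)\|^2\le C\|e\|^{2s+2}.$$
For $s=0$, the same bound follows from Assumption 1. The parts are independent given $\xi$, so the total variance on the piece is at most
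$$4+Cn(\lambda/n)^{2s+2}=4+C(\lambda^\gamma/n)^{2s+1}=O(1).\qquad\square$$

***Proof of Theorem 1.*** *Tracking error.* The weights are sums of geometric sequences and $\ell_j<D$, so $\sum_j\omega_j\le C$ and $\omega_j\le2$. Also $\|x_k-x_{k-2^j}\|\le\ell_j$. By Lemma 1, the error added at level $j$ has mean zero given the past, and
$$\mathbb E\|u_k-g(x_k)\|^2\le\mathbb E\|u_{k-2^j}-g(x_{k-2^j})\|^2+C\alpha^2\omega_j .$$
Since $2^{j+1}$ divides $k-2^j$, unrolling this recursion visits each level at most once before it reaches a multiple of $2^J$. Thus $\mathbb E\|u_k-g(x_k)\|^2\le C\alpha^2$. As $g$ is $1$-Lipschitz, we also get $\mathbb E\|u_k-u_{k-1}\|^2\le C\alpha^2$.

*Gradient error.* Let $\Gamma=\mathbb E\Gamma_{\xi,\varphi}$. Independence of $\xi$ and $\varphi$ gives $\mathbb E\|\Gamma_{\xi,\varphi}(x,u)\|^2\le1$ and, for $s\ge1$,
$$\mathbb E\|\Gamma_{\xi,\varphi}(x,u)-\Gamma_{\xi,\varphi}(\tilde x,\tilde u)\|^2\le2\|x-\tilde x\|^2+2\|u-\tilde u\|^2 .$$
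The first branch of step 2 estimates $\Gamma(x_k,u_k)$ with variance at most $\alpha^2$. It is followed by fewer than $\lceil1/\alpha\rceil$ martingale increments, each of variance at most $C\alpha^2/\lceil1/\alpha\rceil$. Moreover, $\|\Gamma(x_k,u_k)-\nabla F(x_k)\|\le\|u_k-g(x_k)\|$. Hence $e_k=v_k-\nabla F(x_k)$ satisfies $\mathbb E\|e_k\|^2\le C\alpha^2$. If the first branch is always taken, this argument does not use $s\ge1$.

*Descent.* Since $\nabla F$ is $2$-Lipschitz,
$$F(x_{k+1})\le F(x_k)-\alpha\|v_k\|+\alpha\|e_k\|+\alpha^2 .$$
Put $\bar e^2=R^{-1}\sum_k\|e_k\|^2$. Summing gives $R^{-1}\sum_k\|v_k\|\le2\alpha+\bar e$. Every candidate for the output therefore has $\|v_k\|\le2(2\alpha+\bar e)$. The average of $\|e_k\|^2$ over the candidates is at most $2\bar e^2$. Thus
$$\mathbb E\|\nabla F(\hat x)\|^2\le\mathbb E\big[8(2\alpha+\bar e)^2+4\bar e^2\big]\le C\alpha^2 .$$

*Query counts.* The number of values is at most $(1+R2^{-J})\lceil\alpha^{-2}\rceil=O(\alpha^{-3}/D)$. Step 2 makes $O(\alpha^{-3})$ queries, at most two per sample. In the variant for $\mathcal P_0$ it makes $O(\alpha^{-4})$, one per sample.

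Level $j$ of step 1 is used at most $R2^{-j}\le4/(\alpha\ell_j)$ times. For $\ell_j\le1$ we have $\omega_j\ge\ell_j^{1/2}$, so these levels together cost at most
$$R+4\alpha^{-3}\sum_{\ell_j\le1}\ell_j^{1/2}=O(\alpha^{-3}).$$

For $\ell_j>1$, write $b=b(\ell_j)$ and note that $B_j\le2b/(\alpha^2\omega_j)$. Treating the cases $\ell_j\le K^{1/\gamma}$ and $\ell_j>K^{1/\gamma}$ separately, and using $1-2/\gamma=-s/(s+1)$, we find
$$\frac{b^2\min\{K,\ell_j^\gamma\}}{\ell_j}\le4W(\ell_j)\le4(\ell_j/D)^{\gamma-1}W(D)\le4\omega_j^2W(D).$$
So level $j$ makes $O(\alpha^{-3}\omega_jW(D))$ queries in total. Similarly,
$$b^2/\ell_j\le2/\ell_j+2\ell_jK^{-2/\gamma}\le2\omega_j^2(1+DK^{-2/\gamma}),$$
so it uses $O\big(\alpha^{-3}\omega_j(1+DK^{-2/\gamma})\big)$ samples. Summing over $j$ completes the proof. In the variant for $\mathcal P_0$, note that $W(D)=1/\alpha$. $\square$

## Appendix B. Proofs of the lower bound

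***Proof of Lemma 2.*** By (3), $\mathbb E\|h_\xi(t)-h(t)\|^2\le2$. Each increment satisfies
$$\mathbb E\|\Delta_{i,j,l}\|^2\le(\kappa^2+2)/M^2+1/M\le4\delta^{2s+2}.$$
Only the cell containing $t$ contributes to a derivative at $t$. Therefore, for $1\le k\le s+1$,
$$\mathbb E\|h^{(k)}_\xi(t)\|^2\le C\delta^{2s+2-2k}\le C .$$
In the same way, for $1\le k\le2s+2$,
$$|\beta_i^{(k)}|\le\frac{\|\varsigma^{(k)}\|_\infty}{LM\delta^k}\le\|\varsigma^{(k)}\|_\infty. \tag{5}$$

The maps $r$, $\rho$, $\pi$ and $z\mapsto\varsigma(\|z\|^2)$ have derivatives of each positive order bounded independently of the dimension, and $\rho$ and $\pi$ are bounded. The $i$-th coordinate of the map $y\mapsto(\varsigma(3-4c_i))_{i\le k}$ depends only on $y_i$. Its $n$-th derivative in a direction $e=(e_i)$ thus has norm at most $C_n(\sum_i\|e_i\|^{2n})^{1/2}\le C_n\|e\|^n$. By the chain rule, the derivatives of $P_k$ are bounded independently of $k$, $m$ and $T$.

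It follows that $G$ is a sum of $O(T)$ terms whose derivatives of orders $1,\dots,s+2$ are $O(\kappa\bar D)$. By (2), these derivatives of $G$ are $O(1)$. The same holds for $q$ and $h$, by (5) and the disjointness of the links. The gradient and Hessian of $f$ are also $O(1)$. Integrating along segments gives all the required Lipschitz bounds.

Finally, $F(0)=\kappa(A\bar D+T)$ and $F\ge-\kappa T(2A\bar D+256)$. So the initial gap is $O(1)$ by (2). $\square$

***Proof of Lemma 3.*** Fix $i$, and abbreviate $w=w_i$, $r=r(y_i)$ and $\rho=\rho(y_i)$. Since $\nabla_{y_i}c_i=(w-c_i\rho)/r$ and $V$ is nonincreasing in $c_i$,
$$\Phi\triangleq-\kappa^{-1}\nabla_{y_i}F=\Lambda_i\,\frac{w-c_i\rho}{r}-\rho,\qquad\text{where }\ \Lambda_i\ge\psi'(c_i)+128\beta_i(t)^2 .$$
We claim that
$$c_i\le3/4\ \text{ and }\ \Lambda_i\ge128\quad\Longrightarrow\quad\|\Phi\|\ge3/32. \tag{6}$$
Note that $1-c_i^2\ge1-\|\rho\|^2=r^{-2}$. If $r\le4$, then $\langle w,\Phi\rangle\ge\Lambda_i/r^3-1\ge1$. If $r>4$, then
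$$\langle w-\rho,\Phi\rangle=\frac{\Lambda_i}{r}\Big(1-c_i^2-\frac{c_i}{r^2}\Big)+\|\rho\|^2-c_i\ \ge\ 0+\frac{15}{16}-\frac34=\frac3{16},$$
and $\|w-\rho\|\le2$. This proves (6).

Now suppose $\|\nabla F(x)\|<3\kappa/32$. By (6), no $c_i$ lies in $[1/2,3/4]$. Assume that some $c_i$ is below $1/2$, and take the first such $i$. Then $P_k=1$ for $k<i$ and $P_k=0$ for $k\ge i$, so
$$V(\tau,y)=U(\tau-i+1)-(i-1)\quad\text{for all }\tau .$$
If $t$ lies in the middle third of link $i$, then $\beta_i(t)=1$ and (6) gives a contradiction. Otherwise $|\partial_\tau V|=1$ at $\tau=t/\bar D$. Then (4) and (5) give $|\partial_tF|\ge\kappa(A-256\|\varsigma'\|_\infty)=\kappa$, which is again a contradiction. $\square$

***Proof of Lemma 4.*** Suppose $\tilde\mu$ has the same inner product as $\mu$ with every query vector. Then $\|\Pi\mu\|=\|\Pi\tilde\mu\|\le\|\tilde\mu\|$. We construct such a vector, with entries $e_j$ in the rows $E_j$ and $z_{j,l}$ in the rows $Z_{j,l}$.

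Call a block *heavy* if it contains a value query or more than $M/2$ Jacobian queries, and *light* otherwise. By (2), a block can contain more than $M/2$ Jacobian queries only when $L=1$. The number $n$ of heavy blocks therefore satisfies
$$n\le H_0+2N_0/(ML^2).$$

Set $e_j=\kappa a_j$ at both endpoints of every heavy block, and $e_j=0$ elsewhere. This is consistent with $e_0=e_{3L}=0$. Set $z_{j,l}=0$ in heavy blocks. By (3), all queries in heavy blocks are matched. These entries contribute at most $2n\kappa^2$ to $\|\tilde\mu\|^2$.

Consider a light block $j$ with $k_j\le M/2$ queried cells, and let
$$d_j=(\kappa a_{j+1}-e_{j+1})-(\kappa a_j-e_j).$$
Set $z_{j,l}=d_j/\sqrt M$ on the queried cells, $z_{j,l}=-d_j/\sqrt M$ on $k_j$ other cells, and $z_{j,l}=0$ on the rest. These entries sum to zero. The increment of each queried cell under $\tilde\mu$ is therefore
$$\frac{e_{j+1}-e_j}{M}+\frac{d_j}{M}=\frac{\kappa(a_{j+1}-a_j)}{M},$$
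which is its increment under $\mu$.

Such a block contributes $2k_jd_j^2/M$ to $\|\tilde\mu\|^2$. We always have $|d_j|\le\kappa$, so each of the at most $2n$ light blocks adjacent to a heavy block contributes at most $\kappa^2$. In every other light block, $e_j=e_{j+1}=0$ and $|d_j|\le\kappa/L$. Altogether,
$$\|\tilde\mu\|^2\le4n\kappa^2+\frac{2N_0\kappa^2}{ML^2}\le\kappa^2\Big(4H_0+\frac{10N_0}{ML^2}\Big).\qquad\square$$

***Proof of Lemma 5.*** Condition on the algorithm's own randomness. After relabeling, it uses only the first $H+N$ samples.

*Charging the links.* A query whose coordinate $t$ lies in link $i$ is charged to that link. The charge is $4\kappa^2$ for a value and $10\kappa^2/(ML^2)$ for a Jacobian. Treat the output as a final query with no charge and no answer. By (2) and the budgets, the total charge is at most $1/(64\kappa D)\le T/64$. Hence some link is charged at most $1/64$.

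Let $\mathcal E_i$ be the event that the algorithm announces a point with $c_i\ge1/4$ while its earlier queries have charged at most $1/64$ to link $i$. By Lemma 3, the event in the statement is contained in $\bigcup_i\mathcal E_i$. Fix $i$, and condition on the hidden vectors and sample data of all other links.

*An auxiliary run.* Modify the run in two ways. First, compute $G$ with $w_i$ replaced by $0$. Second, stop the run, after the announcement but before the answer, when a query would raise the charge of link $i$ above $1/64$.

For $w\in\mathbb R^m$, let $\mathbb P_w$ be the law of this run when the data of link $i$ have mean $\mu w^\top$. Let $\mathcal A_w$ be the event that some announced point has $\langle w,\rho(y_i)\rangle\ge1/4$.

On the open set $\{c_i<1/4\}$ we have $\psi(c_i)=0$ and $\varsigma(3-4c_i)=1$, so the two versions of $G$ agree there. The map $q$ does not involve $w_i$. Thus the true and auxiliary runs coincide until the stop or the first announcement with $c_i\ge1/4$. Consequently,
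$$\Pr(\mathcal E_i\mid w_i=w)\le\mathbb P_w(\mathcal A_w).$$

*The likelihood ratio.* Stack the link-$i$ matrices of all samples into one matrix $\mathbf X$, whose mean is $\boldsymbol\mu w^\top$. Apply Gram–Schmidt to the answered query vectors in order, skipping those already in the span. This gives orthonormal vectors $\nu_1,\nu_2,\dots$, each determined by the earlier answers. The auxiliary run is a function of the vectors $Y_k=\mathbf X^\top\nu_k$, and this function does not depend on $w$.

By rotational invariance, $Y_k$ given the past has law $\mathcal N(\vartheta_kw,I_m/m)$, where $\vartheta_k=\langle\nu_k,\boldsymbol\mu\rangle$. Different samples occupy disjoint rows. Lemma 4 and the stopping rule therefore give $\sum_k\vartheta_k^2\le1/64$ on every run. The likelihood ratio of the sequence $(Y_k)$ under $\mathbb P_w$ relative to $\mathbb P_0$ is
$$\mathcal L_w=\exp\Big(m\sum_k\big(\vartheta_k\langle w,Y_k\rangle-\tfrac12\vartheta_k^2\|w\|^2\big)\Big).$$
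For a unit vector $w$, we have $\mathcal L_w^2=\mathcal L_{2w}\exp(m\sum_k\vartheta_k^2)$. Since $\mathbb E_0\mathcal L_{2w}=1$, it follows that $\mathbb E_0\mathcal L_w^2\le e^{m/64}$. By Cauchy–Schwarz,
$$\mathbb P_w(\mathcal A_w)\le e^{m/128}\,\mathbb P_0(\mathcal A_w)^{1/2}.$$

*Averaging over $w$.* For $w$ uniform on the sphere and a fixed $e$ with $\|e\|\le1$, the spherical cap bound [18, Lemma 2.2] gives $\Pr(\langle w,e\rangle\ge1/4)\le e^{-m/32}$. The law $\mathbb P_0$ does not depend on $w$, and at most $H+N+1$ points are announced. So the average of $\mathbb P_0(\mathcal A_w)$ over $w$ is at most $(H+N+1)e^{-m/32}$.

Jensen's inequality now gives $\Pr(\mathcal E_i)\le\sqrt{H+N+1}\,e^{-m/128}$. A union bound over $i$ finishes the proof. $\square$

***Proof of Theorem 2.*** Take $C_0$ from Lemma 2. Let $C_1=64C_0^3/3$ and $\kappa=C_1\epsilon$, which is at most $1$ when $c$ is small. Build the instance with $D'=\min\{D,1/\kappa\}$ in place of $D$. Since $D/C_1\le D'\le D$, the budgets $H$ and $N$ in the theorem satisfy the conditions of Lemma 5 when $c$ is small.

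Choose
$$m=\big\lceil128\log\big(4T\sqrt{H+N+1}\big)\big\rceil=O(\log(1/\epsilon)).$$
By Lemma 5, $\|\nabla F(\hat x)\|\ge3\kappa/32$ with probability at least $3/4$ when the hidden vectors are random. Hence the same holds for some fixed choice of them.

Rescale as in Remark 1. The resulting instance belongs to $\mathcal P_s$, and the threshold becomes $3\kappa/(32C_0^3)=2\epsilon$. Its outer function does not depend on the hidden vectors. Its dimensions are $p=2m+1$ and $d=1+mT$, with $T\le2/(\epsilon D)$. $\square$

## Appendix C. Proofs of the optimal trade-off

***Proof of Lemma 6.*** (a) Let $\epsilon\le1/10$, $f(u)=\sqrt{1+u^2}$ and $g_\xi(x)=x+\xi$, with $\xi\sim\mathcal N(\pm10\epsilon,1)$. Both instances belong to every $\mathcal P_s$, and their derivative oracles coincide.

With $H\le\epsilon^{-2}/400$ values, the Kullback–Leibler divergence between the two runs is at most $200H\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in one of the instances, $\hat x\,\mathbb E\xi\ge0$ with probability at least $1/4$. On this event $|F'(\hat x)|\ge10\epsilon/\sqrt2>7\epsilon$. Hence $\mathbb E|F'(\hat x)|>\epsilon$.

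(b) Take the construction of Section 4.1 with $s=1$, $D=1$ and $K=\infty$. Form a new instance whose inner map is the identity and whose outer samples are
$$f_\varphi(x)=G(x)-128\langle q(x),h_\varphi(t)\rangle,$$
where $\varphi$ has the law of $\xi$. Its objective is (4). By the proof of Lemma 2, the gradient and Hessian of $f_\varphi$ are $O(1)$ in mean square. After division by a constant $C_2$, the instance belongs to every $\mathcal P_s$.

Inner queries now carry no information. Each outer gradient can be computed from one value query and one Jacobian query to the original construction. Apply Lemma 5 with $\kappa=64C_2\epsilon/3$, $H=N\le c\epsilon^{-3}$ and $m$ large. The gradient norm at the output is at least $2\epsilon$ with probability at least $3/4$, so its expectation exceeds $\epsilon$. $\square$

***Proof of Theorem 3.*** The criterion $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ implies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Part 1 is therefore Lemma 6(a).

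For the lower bounds in parts 2 and 3, let $c_1\le1$ be the constant of Theorem 2, and put $D=c_1\epsilon^{-3}/H\le1/\epsilon$. If $D\ge1$, Theorem 2 gives
$$N^*\ge c_1\epsilon^{-3}W(D)\ge c_1^2\epsilon^{-3}W(\epsilon^{-3}/H).$$
If $D<1$, then $W(\epsilon^{-3}/H)\le1/c_1$, and Lemma 6(b) gives the same bound with another constant. When $s=0$ or $K=1$, we have $W(z)\ge z$, which yields the lower bound in part 3.

For the upper bound in part 2, let $\alpha$ be a small constant multiple of $\epsilon$. Let $C_3\alpha^{-3}/D$ bound the number of values in Theorem 1, and take $D=\max\{1,C_3\alpha^{-3}/H\}$. This is at most $1/\alpha$ when $H\ge C\epsilon^{-2}$ with $C$ large. Algorithm 1 then makes at most $H$ value queries and $O(\epsilon^{-3}W(\epsilon^{-3}/H))$ derivative queries.

The upper bound in part 3 is the second statement of Theorem 1, because $\mathcal P_s\subseteq\mathcal P_0$. $\square$
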